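\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bx}{{\bf x}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mG}{\mathcal{G}}

\begin{document}
\title{Conformalizing Any Covariate-Based Selection Rule:\\ A Finite-Sample Neyman--Pearson Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that any rule that selects test units from their covariates can be given finite-sample false discovery rate (FDR) control, with a calibration sample whose size $n$ need not grow with the number $m$ of test units. The rule need not threshold a score, and each unit may have its own fixed outcome threshold. We rerun the rule on $n$ mock test batches and then release, at random, either its original selection or nothing. Under exchangeability the FDR is at most the target $a$. For i.i.d.\ data, if the rule's FDR given the unordered covariates is at most $a$, then at most $4m\sqrt{\delta/(an)}$ selections are lost on average, where $\delta=\max\{2,\log(1/a)\}$. No outcome model is involved. We also characterize the rules that distribution-free procedures can approximate. As a consequence, with i.i.d.\ data and a correct working model, a distribution-free procedure comes within $O(n^{-1/2})$ of the most powerful of all FDR-controlling procedures, uniformly in $m$ and in the thresholds. The same holds for diversity rewards with bounded increments and under budget constraints. Misspecification adds a Hellinger term and a logarithmic factor. For fixed $a\le1/2$, the worst-case rate cannot be improved when $m\le n$, nor by more than a factor $\sqrt{\log n}$ for any $m$.
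\end{abstract}

\section{Introduction}

Conformal inference attaches finite-sample guarantees to the output of an arbitrary prediction algorithm \citep{vovk}. Much of its appeal comes from a division of labor. The analyst designs the algorithm freely, and a calibration sample supplies validity afterwards.

Conformal selection brings this approach to screening, where one shortlists compounds or applicants whose unobserved outcomes exceed given thresholds. \citet{jc} control the false discovery rate (FDR) by applying the procedure of \citet{bh} to conformal p-values \citep{bates}. Later work allows covariate shift \citep{jcw}, optimized scores \citep{optcs}, general risks \citep{score} and diversity objectives \citep{dacs}. Here the division of labor is incomplete. The analyst chooses a score, but the testing procedure dictates which sets may be selected. These methods give no guarantee for a shortlist produced by, say, a Bayesian decision rule or an integer program.

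This restriction also limits what is known about power. \citet{qin} proposed to dispense with p-values, estimate the FDR of a likelihood ratio rule directly from the calibration data, and maximize power in the manner of Neyman and Pearson. Their guarantees are asymptotic, with the number of test units held fixed, and their optimality is relative to rules that decide on each unit separately. Rules that look at the whole batch can do better \citep{hr}, and with varying thresholds the gain over unit-by-unit error control can be an arbitrarily large factor (Section~\ref{sec:examples}). Their work thus leaves a basic question. How close can a procedure with finite-sample, distribution-free FDR control come to the best of all selection rules?

We answer it by extending their empirical error function to every covariate-based rule. Given the unordered sample, the FDR of any such rule is an average of contributions from single units, each involving only that unit's outcome. The calibration units form a random sample of these contributions, however large the test batch is. This leads to three results, stated for $n$ calibration units, $m$ test units and a fixed FDR level $a$.

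\begin{enumerate}
\item \textbf{Certification of Arbitrary Rules:} One randomized algorithm gives any covariate-based rule finite-sample FDR control under exchangeability. For i.i.d.\ data it loses $O(m/\sqrt n)$ selections on average if the rule's FDR, given the unordered covariates, meets the target. A version without tuning parameters approximates every rule that any distribution-free procedure can approximate.

\item \textbf{Near-Oracle Power for Every Batch Size:} With i.i.d.\ data and a correct working model, we obtain power within $O(n^{-1/2})$ of the best procedure that knows the distribution. The bound is uniform in $m$, in the fixed unit-specific thresholds, and over a broad class of rewards and constraints. With a nearest-neighbor model fitted to a growing training sample, the shortfall vanishes for every distribution with Euclidean covariates.

\item \textbf{Sharpness:} For $a\le 1/2$, no distribution-free procedure improves on the worst-case rate $n^{-1/2}$ when $m\le n$, or by more than a factor $\sqrt{\log n}$ for any $m$.
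\end{enumerate}

Section 2 sets up the problem and reviews the closest work. Section 3 presents the method and its theory, and Section 4 treats covariate shift. Section 5 works out two examples, and Section 6 discusses limitations. The proofs are in the supplementary material that follows it.

\section{Selection by Prediction and Existing Guarantees}

Let $N=n+m$. We observe calibration data $(\bX_i,Y_i)$, $1\le i\le n$, and test covariates $\bX_{n+1},\ldots,\bX_N$. Given arbitrary known constants $c_1,\ldots,c_m$, we wish to select test units with $Y_{n+j}>c_j$. For $A\subseteq\{1,\ldots,m\}$, let $V(A)=\sum_{j\in A}I(Y_{n+j}\le c_j)$. A selection procedure $\mS$ has
\[
{\rm FDR}(\mS)=\e\left[\frac{V(\mS)}{1\vee|\mS|}\right],\qquad
{\rm Power}(\mS)=\frac{\e\{|\mS|-V(\mS)\}}{m}.
\]
Fix $a\in(0,1)$. We call $\mS$ \emph{distribution-free} if ${\rm FDR}(\mS)\le a$ whenever the $N$ pairs $(\bX_i,Y_i)$ are exchangeable. For i.i.d.\ data, write $F(y\mid\bx)=\Pr(Y\le y\mid\bX=\bx)$. Auxiliary randomization is independent of the data, and anything fitted on an independent training sample is treated as fixed.

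For a cutoff $\eta$ on a fitted likelihood ratio $R$ and a common threshold $c$, \citet{qin} estimate the FDR by
\begin{equation}\label{eq:qin}
\frac{\delta+\sum_{i=1}^nI\{R(\bX_i)\le\eta,\ Y_i\le c\}}{1\vee\sum_{i=1}^nI\{R(\bX_i)\le\eta\}},
\end{equation}
where the offset $\delta\ge0$ is chosen by simulation. They take the largest $\eta$ for which \eqref{eq:qin} is at most $a$, and repeat this for each unit when the thresholds vary. A fixed cutoff is optimal for the marginal FDR, which is a ratio of expectations \citep{suncai}. Cutoff rules are also the benchmark in the power analyses of \citet{marandon}, \citet{humbert} and \citet{score}. For the FDR itself, \citet{hr} derived the optimal rule in a known two-group model and showed that its cutoff depends on the whole batch. Its validity rests on that model.

Two other lines of work are close to ours. \citet{dacs} optimize a general objective with finite-sample FDR control, but only over certain subsets of the set chosen by \citet{jc}. Learn-then-test and conformal risk control \citep{ltt,crc,nonmono} calibrate general algorithms from repeated observations of a loss. For a rule that acts jointly on $m$ units, however, the calibration data supply only $\lfloor n/m\rfloor$ independent false discovery proportions, and none if $m>n$. We know of no earlier method that certifies an arbitrary covariate-based rule with a loss bound that is uniform in $m$.

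\section{Conformal Selection With Arbitrary Rules}

\subsection{The Proposed Selection Procedure}

A \emph{rule} is a measurable map $\mR(\bx_1,\ldots,\bx_N;\xi)\subseteq\{1,\ldots,m\}$, where $\xi$ is a random seed. It may use all the covariates and thresholds, but not the calibration outcomes. We assume no symmetry, monotonicity or stability. Its output $\mP=\mR(\bX_1,\ldots,\bX_N;\xi)$ is the \emph{proposal}, and $u=|\mP|/m$ is the proposed fraction.

To assess the rule, we hide each calibration unit $i$ in a mock test batch. Draw a permutation $\pi_i$ of $\{1,\ldots,N\}$ uniformly among those that put $i$ in a test position, say $\pi_i(n+J_i)=i$. With a fresh seed $\xi_i$, compute
\begin{equation}\label{eq:mock}
\begin{gathered}
\mP_i=\mR(\bX_{\pi_i(1)},\ldots,\bX_{\pi_i(N)};\xi_i),\\
u_i=|\mP_i|/m,\qquad B_i=I(J_i\in\mP_i,\ Y_i\le c_{J_i}).
\end{gathered}
\end{equation}
The draws are independent across $i$. A mock batch may consist almost entirely of unlabeled units, but only the outcome $Y_i$ is needed.

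With $0/0=0$, the average of $B_i/u_i$ is unbiased for the FDR of the rule, and is the natural extension of \eqref{eq:qin}. It is unstable when the rule can make very small proposals. We therefore use, for $t>0$, the error function
\begin{equation}\label{eq:zeta}
\zeta_n(t)=\frac1{nt}\sum_{i=1}^nB_i\log\left(\frac{u_i+2t}{u_i+t}\right),
\end{equation}
which tends to that average as $t\downarrow0$. To compensate, we discard small proposals with high probability.

The logarithm in \eqref{eq:zeta} is concave in $t$ and vanishes at $t=0$ when $u_i>0$. Hence $\zeta_n(t)+\delta/(nt)$ decreases continuously and strictly from $\infty$ to $0$ for any $\delta>0$, and the equation in Algorithm~\ref{alg:cert} has a unique root. Put
\[
\delta_0=\max\{2,\log(1/a)\},\qquad \delta_n=\log(5n/a).
\]

\begin{algorithm}[ht]
\caption{Conformal Certification of a Selection Rule}\label{alg:cert}
\KwIn{Calibration data, test covariates, thresholds $\{c_j\}_{j=1}^m$, level $a$, a rule $\mR$, and, for the fixed version, a constant $t>0$}
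\KwOut{Selection set $\mS$}
Compute the proposal $\mP$, its fraction $u$, and the mock results \eqref{eq:mock}.

\emph{Fixed version:} set $\delta=\delta_0$. \emph{Adaptive version:} set $\delta=\delta_n$ and let $t$ solve $\zeta_n(t)+\delta/(nt)=a$.

Compute
$\displaystyle \kappa=\frac{u}{u+2t}\,\min\left\{1,\ \frac{a}{\zeta_n(t)+\delta/(nt)}\right\}.$

\KwResult{$\mS=\mP$ with probability $\kappa$, and $\mS=\varnothing$ otherwise}
\end{algorithm}

\begin{theorem}\label{thm:valid}
Suppose the calibration and test data are exchangeable. For every rule, all $n,m\ge1$ and all fixed thresholds, both versions of Algorithm~\ref{alg:cert} satisfy ${\rm FDR}(\mS)\le a$.
\end{theorem}

The algorithm calls the rule $n+1$ times. It never edits the proposal, so a released set keeps whatever structure the analyst built into it.

Several ingredients have precedents. Selection rules are applied to calibration units in selective conformal prediction \citep{bao,jinren}. A padded denominator appears in the modified FDR of \citet{bc}, and random pruning in \citet{fl} and \citet{jcw}. The logarithm in \eqref{eq:zeta} produces products of the kind used in betting bounds for means \citep{wsr}. What is new is the estimator built from \eqref{eq:mock}, together with its two-sided exponential bound, which does not involve $m$ (Lemma~\ref{lem:key}).

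\subsection{The Cost of Certification}

For i.i.d.\ data and $t\ge0$, define
\begin{equation}\label{eq:vartheta}
\vartheta(t)=\e_{\pi,\xi}\left[\frac{\sum_{j\in\mP_\pi}F(c_j\mid\bX_{\pi(n+j)})}{|\mP_\pi|+mt}\right],
\end{equation}
where $\mP_\pi=\mR(\bX_{\pi(1)},\ldots,\bX_{\pi(N)};\xi)$ and the expectation is over a uniform permutation $\pi$ and the seed. Then $\vartheta(0)$ is the FDR of the rule given the unordered covariates, and $\vartheta(t)\le\vartheta(0)$. The algorithm does not need to know this quantity. We measure the distance of a procedure $\mS$ from the proposal by
\[
L(\mS)=\e|\mP\,\triangle\,\mS|/m,
\]
where $\triangle$ denotes symmetric difference.

\begin{theorem}\label{thm:loss}
Suppose the data are i.i.d.\ and $b=\e u>0$. For every rule and every $t>0$, the fixed version of Algorithm~\ref{alg:cert} satisfies
\[
L(\mS)\le \e\left[u\left\{1-\frac{a}{\vartheta(t)}\right\}_+\right]+2t+\frac{b\{\delta_0+\log(1+1/b)\}}{ant}.
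\]
In particular, if $\vartheta(0)\le a$ almost surely and $t=\sqrt{\delta_0/(an)}$, then
\[
L(\mS)\le4\sqrt{\delta_0/(an)}.
\]
\end{theorem}

The first term reflects the amount by which the rule exceeds the target. It is zero for any rule whose expected false discovery proportion, given the covariates, is at most $a$. It is also small when $m\ll n$ and the rule uses only test covariates and has FDR at most $a$. In that case $\vartheta(t)$ is a U-statistic of degree $m$ with variance at most $am/N$ \citep{hoeffding}, so the term is at most $\sqrt{m/(aN)}$.

The other two terms are the price of not knowing the distribution. If $t$ is chosen to minimize them, they are $o(b)$ once $anb\gg\delta_0+\log(1+1/b)$. Thus sparse selections are covered as well.

The next result identifies the rules that can be made distribution-free by any method. Define the \emph{excess} of a rule as
\[
\Delta=\sup_{t>0}\ t\,\{\vartheta(t)-a\}_+ .
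\]

\begin{theorem}\label{thm:char}
Suppose the data are i.i.d., and fix any rule. Every distribution-free procedure $\mS'$ has $L(\mS')\ge\e\Delta$. The adaptive version of Algorithm~\ref{alg:cert} has
\[
L(\mS)\le5\sqrt{\frac{\e\Delta+\delta_n/n}{a}}.
\]
\end{theorem}

Now fix $a$ and let $n\to\infty$, while $m$, the thresholds, the rule and the distribution vary arbitrarily. By Theorem~\ref{thm:char}, some distribution-free procedure achieves $L\to0$ if and only if $\e\Delta\to0$, and in that case Algorithm~\ref{alg:cert} does. The competing procedure may be designed with knowledge of the true distribution.

\subsection{Near-Oracle Power With Varying Thresholds}

Since validity is available for every rule, we may design the rule for power alone. We treat a more general objective. For a batch $\sx=(\bx_1,\ldots,\bx_m)$, let $U(A,\sx)$ be the reward from selecting $A$, and let certain sets $A$ be declared feasible.

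\begin{condition}\label{cond:U}
(i) The reward and feasibility of $A$ are measurable and depend on $\sx$ only through $(\bx_j)_{j\in A}$; (ii) the empty set and all subsets of feasible sets are feasible; (iii) $U(\varnothing,\sx)=0$ and $|U(A,\sx)-U(A\setminus\{j\},\sx)|\le1$ for all $A$ and $j$; and (iv) feasibility is known, and $U$ is either known or equal to $\sum_{j\in A}\{1-F(c_j\mid\bx_j)\}$.
\end{condition}

Write $\Pi(\mS)=\e\,U\{\mS,(\bX_{n+1},\ldots,\bX_N)\}/m$. The last choice in (iv) gives $\Pi={\rm Power}$. Another example is the number of distinct chemical scaffolds in $A$. Feasibility may encode a cost budget, upper quotas, or a minimum distance between selected units. Our benchmark is
\[
\Pi^*=\sup\{\Pi(\mS'):\ \mS'\text{ is feasible and }{\rm FDR}(\mS')\le a\}.
\]
The procedures $\mS'$ may be randomized, may examine the whole batch, and may know the true distribution. They need to control the FDR only under that distribution.

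Let $\widehat F$ be a pretrained working model. Set
\[
\widehat e(A,\sx)=\frac{\sum_{j\in A}\widehat F(c_j\mid\bx_j)}{1\vee|A|},
\]
and let $\widehat U$ be $U$ with $F$ replaced by $\widehat F$ if it occurs. As \citet{hr} showed for power, the oracle spends more of its error allowance on some batches than on others. The allocation depends on the unknown covariate distribution. Algorithm~\ref{alg:opt} learns it by letting the test batch share one allowance with batches of calibration covariates.

\begin{algorithm}[ht]
\caption{A Power-Maximizing Rule}\label{alg:opt}
\KwIn{All $N$ covariates, thresholds, level $a$, working model $\widehat F$, reward $\widehat U$, feasible sets}
\KwOut{Proposal $\mP$}
Let $\sx^0$ be the test batch. Divide the first $Km$ calibration covariates into batches $\sx^1,\ldots,\sx^K$, where $K=\lfloor n/m\rfloor$ may be zero. Position $j$ of every batch has threshold $c_j$.

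Choose distributions $\rho_k$ on the feasible sets of $\sx^k$ to maximize $\sum_{k=0}^K\sum_A\rho_k(A)\widehat U(A,\sx^k)$ subject to $\sum_{k=0}^K\sum_A\rho_k(A)\widehat e(A,\sx^k)\le(K+1)a$. Present the batches to the solver in uniformly random order.

\KwResult{$\mP$ drawn from $\rho_0$}
\end{algorithm}

\begin{theorem}\label{thm:opt}
Suppose the data are i.i.d., Condition~\ref{cond:U} holds and $\widehat F=F$. Apply the fixed version of Algorithm~\ref{alg:cert}, with $t=\sqrt{\delta_0/(an)}$, to the rule in Algorithm~\ref{alg:opt}. Then, for all $n,m\ge1$ and all fixed thresholds,
\[
\Pi(\mS)\ge\Pi^*-4\sqrt{\frac{\delta_0}{an}}-\frac{18}{\sqrt n}.
\]
\end{theorem}

No continuity or margin condition is needed, and by Theorem~\ref{thm:valid} the FDR remains controlled if the model is wrong. For unconstrained power, each batch needs only $m+1$ candidate sets, namely those with the $r$ smallest fitted null probabilities for $0\le r\le m$. The whole procedure then runs in polynomial time. For other rewards, the optimization may be computationally hard.

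\subsection{Power Under Model Misspecification}

We measure the error of the working model by the Hellinger-type distance
\[
h^2=\frac1m\sum_{j=1}^m\e\left\{\sqrt{\widehat F(c_j\mid\bX)}-\sqrt{F(c_j\mid\bX)}\right\}^2.
\]
The adaptive version adjusts to this error without knowing it.

\begin{theorem}\label{thm:mis}
Suppose the data are i.i.d.\ and Condition~\ref{cond:U} holds. For any working model, the adaptive version of Algorithm~\ref{alg:cert}, applied to the rule in Algorithm~\ref{alg:opt}, satisfies
\[
\Pi(\mS)\ge\Pi^*-5\sqrt{\frac{\delta_n}{an}}-\frac{18}{\sqrt n}-\frac{11h}{\sqrt a}.
\]
\end{theorem}

Asymptotic optimality therefore requires no modeling assumption.

\begin{corollary}\label{cor:univ}
Fix $a$ and any distribution on $\mathbb R^d\times\mathbb R$. Let $\widehat F$ be the $k$-nearest-neighbor conditional distribution estimate, with random tie-breaking, from an independent training sample of size $n_0$. If $n,k\to\infty$ and $k/n_0\to0$, the procedure of Theorem~\ref{thm:mis} satisfies $\sup\{\Pi^*-\Pi(\mS)\}_+\to0$. Here $\Pi(\mS)$ is averaged over the training sample, and the supremum is over all $m$, all fixed thresholds, and all rewards and constraints satisfying Condition~\ref{cond:U}.
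\end{corollary}

\subsection{Sharpness of the Rate}

The loss in Theorems~\ref{thm:loss} and~\ref{thm:opt} arises already in the simplest problem.

\begin{theorem}\label{thm:lower}
Let $a\le1/2$, $an\ge8$ and $c_j\equiv c$. Suppose the data are i.i.d., with $Y$ independent of $\bX$ and $\Pr(Y\le c)=a$. The rule $\mP=\{1,\ldots,m\}$ has $\vartheta(0)=a$ and attains the oracle power $1-a$. Every distribution-free procedure $\mS'$ has power $(1-a)\{1-L(\mS')\}$, and
\[
L(\mS')\ge\max\left\{\frac1{6\sqrt{a(n+m)}},\ \frac{C_0}{\sqrt{an\log(an)}}\right\},
\]
where $C_0>0$ is an absolute constant. The second bound holds even if $\mS'$ controls the FDR only for i.i.d.\ data.
\end{theorem}

For $m\le n$, the upper and lower bounds thus agree up to a constant multiple of $\sqrt{\delta_0}$, which does not depend on $n$ or $m$.

\section{Conformal Selection Under Covariate Shift}

Suppose the calibration and test data are independent i.i.d.\ samples with the same conditional distribution of $Y$ given $\bX$. Let $w$ be the density ratio of the test covariates to the calibration covariates, and suppose $w\le M$. Following the rejection sampling approach of \citet{park}, retain calibration unit $i$ with probability $w(\bX_i)/M$. Run the algorithms with the retained units as the calibration sample, and select nothing if there are none.

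\begin{theorem}\label{thm:shift}
If $w$ is known and bounded by $M$, the resulting procedure has FDR at most $a$ for every rule. Under their respective conditions on the model and reward, the bounds of Theorems~\ref{thm:opt} and~\ref{thm:mis} hold with $n$ replaced by $n/(2M)$ in the denominators. Both $\Pi^*$ and $h$ are computed under the test distribution.
\end{theorem}

\section{Numerical Examples}\label{sec:examples}

The following examples are calculated directly, without simulation. They show what is lost by treating the test units separately.

In Example 1, the threshold is constant, $m=2$ and $a=7/128$. The null probabilities $p_j=F(c\mid\bX_{n+j})$ are uniform on $[0,1]$. The cutoff rule $p_j\le\eta$ has FDR $\eta^2(1-\eta/2)$ and power $\eta-\eta^2/2$. The best valid cutoff is $\eta=1/4$, with power $0.2188$.

Now order the probabilities as $p_{(1)}\le p_{(2)}$. Select both units if $3p_{(2)}\le1+2p_{(1)}$ and $p_{(1)}+p_{(2)}\le2/3$. Otherwise select the better unit if $p_{(1)}\le1/5$. This rule is of the type found by \citet{hr}, and
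\[
{\rm FDR}=\frac5{162}+\frac{26}{1125}\approx0.0540<a,\qquad
{\rm Power}=\frac7{45}-\frac5{162}+\frac{122}{1125}\approx0.2331.
\]
By Theorem~\ref{thm:loss} and the discussion after it, Algorithm~\ref{alg:cert} retains this power as $n\to\infty$. The rule also wins under the criterion of \citet{qin}, the expected proportion of qualified units selected, by $0.3336$ to $0.3281$. The optimality in their Theorem~2 therefore does not extend to rules that examine the whole batch.

In Example 2, $Y$ is uniform on $(0,1)$ and independent of $\bX$. A fraction $\epsilon\in(0,1-a)$ of the units have threshold $0$, and the rest have threshold $a/(1-\epsilon)$. Selecting everyone gives $\vartheta(0)=a$, so Algorithm~\ref{alg:cert} can achieve power at least $1-a-4\sqrt{\delta_0/(an)}$. The population version of the constraint in Algorithm~2 of \citet{qin} is $\Pr(Y_{n+j}\le c_j\mid j\in\mS)\le a$ for each $j$. It excludes the entire second group and limits power to $\epsilon$, which can be arbitrarily small.

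\section{Concluding Remarks}

Finite-sample FDR control does not require a selection rule to be built from conformal p-values or e-values. Any covariate-based rule can be checked afterwards by $n$ mock runs, and this suffices to approach the oracle uniformly in the batch size. The proofs of Theorems~\ref{thm:valid}--\ref{thm:char} use only the fact that an error on a selected unit is determined by its own outcome and the covariates. They therefore also cover thresholds assigned by a known matching algorithm, and miscoverage of selected prediction sets.

The method has limitations. It is randomized, and it can only withhold a poor proposal, not repair it. Like the oracle it tracks, Algorithm~\ref{alg:opt} may accept a high error rate in some batches in exchange for a low one in others. An analyst who objects to this can impose $\widehat e\le a$ on every batch and certify that rule instead. The bounds are worst-case, and simple cutoff procedures may lose less in smooth problems or small samples. Finally, our results do not cover rules trained on the calibration outcomes, or thresholds that depend on unobserved outcomes.

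\section*{Supplementary material}

\subsection*{S1. The error function}

Let $\sigma$ be a uniform permutation independent of the data, and define a list $z=(z_1,\ldots,z_N)$ by $z_{\sigma(i)}=(\bX_i,Y_i)$. Under exchangeability, $z$ has the law of the data and is independent of $\sigma$. Given $z$, the data are a uniformly random arrangement of $z$, and are still exchangeable. Hence every distribution-free $\mS'$ satisfies
\begin{equation}\label{eq:condfdr}
\e\left[\frac{V(\mS')}{1\vee|\mS'|}\,\Big|\,z\right]\le a.
\end{equation}
Let $\mG$ be the $\sigma$-field generated by the covariates in $z$, and put
\[
Q(t)=\frac{V(\mP)}{|\mP|+mt},\qquad \theta(t)=\e\{Q(t)\mid z\}.
\]
For i.i.d.\ data, $\vartheta(t)=\e\{Q(t)\mid\mG\}$.

We use Maclaurin's inequality \citep[Theorem 52]{hlp}: for nonnegative numbers $y_1,\ldots,y_N$ with mean $\bar y$, one has $\e\prod_{i=1}^ny_{\sigma(i)}\le\bar y^{\,n}$.

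\begin{lemma}\label{lem:key}
Let $t>0$. For exchangeable data,
\begin{equation}\label{eq:low}
\e\left[\exp\left(nt\{\theta(2t)-\zeta_n(t)\}\right)\mid z\right]\le1.
\end{equation}
For i.i.d.\ data,
\begin{equation}\label{eq:up}
\e\left[\exp\left(nt\{\zeta_n(t)-\vartheta(t)\}\right)\mid\mG\right]\le1.
\end{equation}
\end{lemma}

\begin{proof}
Fix $z$. For $1\le k\le N$, run the rule on a uniform arrangement of $z$ conditioned to have entry $k$ in a test position. Let $u^{(k)}$ be the selected fraction, and let $B^{(k)}$ indicate that entry $k$ is falsely selected. The conditioning event has probability $m/N$. In any arrangement, the false selection indicators of the $N$ entries sum to the number of false selections. Hence, for any function $g$,
\begin{equation}\label{eq:identity}
\frac1N\sum_{k=1}^N\e\{B^{(k)}g(u^{(k)})\mid z\}=\frac1m\e\{V(\mP)g(u)\mid z\}.
\end{equation}

Given $z$ and $\sigma$, the arrangement $\sigma\circ\pi_i$ is uniform among those with entry $\sigma(i)$ in a test position. The pairs $(B_i,u_i)$ are therefore conditionally independent, with the laws of $(B^{(\sigma(i))},u^{(\sigma(i))})$. By \eqref{eq:zeta},
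\[
e^{-nt\zeta_n(t)}=\prod_{i=1}^n\left(1-\frac{tB_i}{u_i+2t}\right),\qquad
e^{nt\zeta_n(t)}=\prod_{i=1}^n\left(1+\frac{tB_i}{u_i+t}\right).
\]
The first product has conditional mean $\prod_iy_{\sigma(i)}$, where
\[
y_k=1-\e\{tB^{(k)}/(u^{(k)}+2t)\mid z\}\ge0.
\]
By \eqref{eq:identity}, $\bar y=1-t\theta(2t)\le e^{-t\theta(2t)}$. Maclaurin's inequality gives \eqref{eq:low}.

For i.i.d.\ data, the outcomes in $z$ are independent given $\mG$, and $(B^{(k)},u^{(k)})$ involves only the $k$th outcome. The pairs $(B_i,u_i)$ thus remain independent given only $\mG$ and $\sigma$. Apply the same argument to the second product, with $y_k=1+\e\{tB^{(k)}/(u^{(k)}+t)\mid\mG\}$. Averaging \eqref{eq:identity} given $\mG$ shows that $\bar y=1+t\vartheta(t)\le e^{t\vartheta(t)}$, which gives \eqref{eq:up}.
\end{proof}

\subsection*{S2. Proof of Theorem~\ref{thm:valid}}

All probabilities and expectations in this subsection are conditional on $z$.

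\emph{Fixed version.} We first show that
\begin{equation}\label{eq:elem}
\frac vy\le1+\frac{e^{v-y}-1}{v}\qquad(v,y\ge2).
\end{equation}
With $x=v-y$, this is equivalent to $x+x^2/y\le e^x-1$. For $x\ge0$ it follows from $y\ge2$. For $x=-s<0$ we have $y\ge2+s$, and it follows from $e^{-s}\ge(2-s)/(2+s)$.

Write $Q=Q(2t)\in[0,1]$, $\theta=\e Q$, $v=nt\theta$ and $y=nt\zeta_n(t)+\delta_0\ge2$. Averaging over the final randomization shows that the conditional FDR equals $\e[Q\min\{1,ant/y\}]$. If $\theta\le a$, this is at most $a$.

Suppose $\theta>a$. The conditional FDR is at most $(a/\theta)\,\e(Qv/y)$, which is at most $a$ if $v<2$. If $v\ge2$, then \eqref{eq:low} gives $\e(Qe^{v-y})\le e^{-\delta_0}\le a<\theta$. By \eqref{eq:elem},
\[
\e(Qv/y)\le\theta+\frac{\e(Qe^{v-y})-\theta}{v}\le\theta.
\]
This proves the claim. No independence between $Q$ and $\zeta_n(t)$ has been used.

\emph{Adaptive version.} Denote the root by $\widehat t$, so that the conditional FDR is $\e Q(2\widehat t\,)$. Let $t_1$ be the unique solution of $\theta(2t_1)+1/(nt_1)=a$. It depends only on $z$. By monotonicity, \eqref{eq:low} and Markov's inequality,
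\[
\Pr(\widehat t\le t_1)=\Pr\left[nt_1\{\theta(2t_1)-\zeta_n(t_1)\}\ge\delta_n-1\right]\le e^{1-\delta_n}=\frac{ea}{5n}.
\]
Since $\theta(2t_1)\le1/(2t_1)$, we have $1/(nt_1)\ge2a/(n+2)\ge2a/(3n)$. As $Q$ is nonincreasing and at most one,
\[
\e Q(2\widehat t\,)\le\theta(2t_1)+\Pr(\widehat t\le t_1)\le a-\frac{2a}{3n}+\frac{ea}{5n}\le a.
\]
\qed

\subsection*{S3. Proofs of Theorems~\ref{thm:loss} and~\ref{thm:char}}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The function $g(v)=(1-a/v)_+$, with $g(0)=0$, is nondecreasing and $1/a$-Lipschitz. Put $W=nt\{\zeta_n(t)-\vartheta(t)\}$. Then
\[
u(1-\kappa)\le2t+u\,g\left\{\zeta_n(t)+\frac{\delta_0}{nt}\right\}
\le2t+u\,g\{\vartheta(t)\}+\frac{u(\delta_0+W_+)}{ant}.
\]
By \eqref{eq:up}, $\e(ue^W)\le1$. Jensen's inequality under the probability measure with density $u/b$ gives
\[
\e(uW_+)\le\e\{u\log(1+e^W)\}\le b\log(1+1/b).
\]
Since $L(\mS)=\e\{u(1-\kappa)\}$, the first bound follows. For the second, use $b\le1$, $b\log(1+1/b)\le1$ and $\delta_0\ge2$.
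\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Adding a unit to $A$, or removing one, changes $V(A)/(|A|+mt)$ by at most $1/(mt)$. Hence
\[
Q(t)\le\frac{V(\mS')}{1\vee|\mS'|}+\frac{|\mP\,\triangle\,\mS'|}{mt}.
\]
Take expectations given $\mG$ and use \eqref{eq:condfdr}. This yields $\Delta\le\e(|\mP\,\triangle\,\mS'|\mid\mG)/m$, which proves the first claim.

For the second, let $0<t\le1/2$. Since $u\le1$, we have $(u+t/2)/(u+t)\le1-t/3$. Therefore
\[
\vartheta(t)\le(1-t/3)\,\vartheta(t/2)\le a-at/3+2\Delta/t.
\]
By \eqref{eq:up} and Markov's inequality,
\[
\Pr(\widehat t>t\mid\mG)=\Pr\{nt\zeta_n(t)+\delta_n>ant\mid\mG\}\le\exp(\delta_n+2n\Delta-ant^2/3).
\]
We use the identity
\begin{equation}\label{eq:integral}
\int_0^\infty\min(1,e^{\alpha-\beta s})\,ds=(\alpha+1)/\beta\qquad(\alpha\ge0,\ \beta>0).
\end{equation}
For $T=\min(\widehat t,1/2)$ it gives
\[
\e T^2\le\frac{3(\delta_n+1+2n\e\Delta)}{an}\le\frac{6(\e\Delta+\delta_n/n)}{a}.
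\]
Finally, $u(1-\kappa)=2u\widehat t/(u+2\widehat t\,)\le2T$, and $2\sqrt6<5$.
\end{proof}

\subsection*{S4. Proofs of Theorems~\ref{thm:opt} and~\ref{thm:mis} and Corollary~\ref{cor:univ}}

For $\mu\ge0$, define
\[
G(\sx;\mu)=\max_{A\text{ feasible}}\left\{\frac{\widehat U(A,\sx)}m-\mu\,\widehat e(A,\sx)\right\},\qquad
\phi(\mu)=\mu a+\frac1{K+1}\sum_{k=0}^KG(\sx^k;\mu).
\]
Let $\bar\phi=\e\phi$. Both $\phi$ and $\bar\phi$ are convex, continuous and at least $\mu a$, so they attain their minima. Put $\Pi_0=\min\bar\phi$.

\begin{lemma}\label{lem:lp}
For i.i.d.\ data under Condition~\ref{cond:U}, the proposal of Algorithm~\ref{alg:opt} satisfies
\[
\e\{\widehat e(\mP,\sx^0)\mid\mG\}\le a,\qquad \e\widehat U(\mP,\sx^0)/m\ge\Pi_0-18/\sqrt n.
\]
\end{lemma}

\begin{proof}
Given $\mG$, the pairs $(\sx^k,\rho_k)$, $0\le k\le K$, are exchangeable. The constraint in Algorithm~\ref{alg:opt} then gives the first claim. By the same symmetry and linear programming duality, $\e\widehat U(\mP,\sx^0)/m=\e\min\phi$.

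We show that one covariate changes $G$ by at most $3/m$, whatever the value of $\mu$. Let $G_j\le G$ be the maximum over feasible sets that omit $j$. It is nonnegative and does not depend on $\bx_j$. If a maximizer $A$ of $G$ omits $j$, then $G=G_j$. Otherwise let $s=|A|$. Since $G\ge0$, we have $\mu\widehat e(A)\le\widehat U(A)/m\le s/m$. If $s=1$, then $G-G_j\le1/m$. If $s\ge2$, then $\widehat e(A\setminus\{j\})\le s\,\widehat e(A)/(s-1)$, so
\[
G-G_j\le\frac1m+\frac{\mu\,\widehat e(A)}{s-1}\le\frac3m.
\]

Thus $\phi(\mu)$ is a function of $\ell=(K+1)m>n$ independent covariates, each of which changes it by at most $3/\ell$. By the bounded differences inequality \citep{mcdiarmid}, each one-sided deviation of $\phi(\mu)$ from $\bar\phi(\mu)$ by $x$ or more has probability at most $e^{-2\ell x^2/9}$.

Fix $x>0$. Let $\mu_0$ minimize $\bar\phi$, and write $[l,r]=\{\mu\ge0:\bar\phi(\mu)\le\Pi_0+2x\}$. With probability at least $1-6e^{-2\ell x^2/9}$, we have $|\phi-\bar\phi|<x$ at $l$ and at $r$, together with
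\[
\phi(\mu_0)<\Pi_0+x,\qquad \phi\{(l+r)/2\}>\Pi_0-x.
\]
On this event $\phi(r)>\Pi_0+x>\phi(\mu_0)$, and the same holds at $l$ if $l>0$. By convexity, $\phi$ attains its minimum in $[l,r]$, and $\phi\le\Pi_0+3x$ on that interval. For $\mu\in[l,r]$, convexity also gives
\[
\phi(\mu)\ge2\phi\{(l+r)/2\}-\phi(l+r-\mu)\ge\Pi_0-5x.
\]
Hence $Z=(\Pi_0-\min\phi)_+/5$ satisfies $\Pr(Z>x)\le6e^{-2\ell x^2/9}$. By \eqref{eq:integral}, $\e Z^2\le9(1+\log6)/(2\ell)$, so $5\,\e Z\le18/\sqrt n$.
\end{proof}

We record two further facts. First, any feasible procedure $\mS'$ with $\e\,\widehat e(\mS',\sx^0)\le a$ satisfies $\e\widehat U(\mS',\sx^0)/m\le\bar\phi(\mu)$ for all $\mu\ge0$. Therefore
\begin{equation}\label{eq:weak}
\e\widehat U(\mS',\sx^0)/m\le\Pi_0.
\end{equation}
Second, Algorithm~\ref{alg:cert} returns $\mP$ or $\varnothing$, and $U(A,\sx)\le|A|$. Therefore
\begin{equation}\label{eq:reward}
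\Pi(\mS)\ge\Pi(\mP)-L(\mS).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Under a correct model, $\widehat U=U$ and ${\rm FDR}(\mS')=\e\,\widehat e(\mS',\sx^0)$ for every procedure $\mS'$. So $\Pi^*\le\Pi_0$ by \eqref{eq:weak}. Lemma~\ref{lem:lp} gives $\vartheta(0)\le a$ and $\Pi(\mP)\ge\Pi^*-18/\sqrt n$. Now apply Theorem~\ref{thm:loss} and \eqref{eq:reward}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
Write $p_j=F(c_j\mid\bX_{n+j})$, $f_j=\widehat F(c_j\mid\bX_{n+j})$ and $d_j=|\sqrt{p_j}-\sqrt{f_j}|$. For $v,t>0$, the Cauchy--Schwarz inequality gives $p_j/(v+t)\le f_j/v+d_j^2/t$. Taking $v=|A|/m$ and summing over $A$, we obtain
\begin{equation}\label{eq:hell}
\frac{\sum_{j\in A}p_j}{|A|+mt}\le\frac{\sum_{j\in A}f_j}{1\vee|A|}+\frac1{mt}\sum_{j=1}^md_j^2
\end{equation}
for every $A$. The same holds with $p$ and $f$ interchanged.

By \eqref{eq:hell} and Lemma~\ref{lem:lp}, $\Delta\le\e(m^{-1}\sum_jd_j^2\mid\mG)$. Thus $\e\Delta\le h^2$, and Theorem~\ref{thm:char} gives
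\begin{equation}\label{eq:misloss}
L(\mS)\le5\sqrt{\delta_n/(an)}+5h/\sqrt a.
\end{equation}

Now let $\mS'$ be feasible with ${\rm FDR}(\mS')\le a$. If $h=0$, put $\mS''=\mS'$. Otherwise put $s=h/\sqrt a$, and let $\mS''$ equal $\mS'$ with probability
\[
\frac{|\mS'|}{|\mS'|+ms}\cdot\frac{a}{a+h^2/s},
\]
and be empty otherwise. The interchanged form of \eqref{eq:hell} shows that $\e\,\widehat e(\mS'',\sx^0)\le a$. Moreover,
\[
\Pi(\mS')-\Pi(\mS'')\le s+h^2/(as)=2h/\sqrt a.
\]
Since $|p_j-f_j|\le2d_j$, replacing $U$ by $\widehat U$ changes the normalized expected reward of any procedure by at most $2h$. Using this twice, together with \eqref{eq:weak} and Lemma~\ref{lem:lp},
\[
\Pi(\mP)\ge\Pi(\mS')-2h/\sqrt a-4h-18/\sqrt n.
\]
Take the supremum over $\mS'$ and apply \eqref{eq:reward} and \eqref{eq:misloss}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
Averaged over the training sample, $h^2$ is at most $\sup_c\e|\widehat F(c\mid\bX)-F(c\mid\bX)|$. By Theorem~\ref{thm:mis} it suffices to show that this supremum tends to zero.

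\citet{stone} proved that, when $k\to\infty$ and $k/n_0\to0$, nearest-neighbor regression of a bounded response is $L_1$-consistent for every distribution with covariates in $\mathbb R^d$. Given $\epsilon>0$, choose $-\infty=s_0<\cdots<s_q=\infty$ with $\Pr(s_{i-1}<Y<s_i)\le\epsilon$ for each $i$. Apply Stone's theorem to the finitely many responses $I(Y\le s_i)$ and $I(Y<s_i)$. Both $F$ and $\widehat F$ are monotone in $c$. For $s_{i-1}\le c<s_i$, the $L_1$ error at $c$ is therefore at most $\epsilon$ plus the errors for $I(Y\le s_{i-1})$ and $I(Y<s_i)$. The supremum thus has limit superior at most $\epsilon$.
\end{proof}

\subsection*{S5. Proof of Theorem~\ref{thm:lower}}

The test outcomes are independent of $\mS'$, which gives the formula for its power. The claims about $\mP$ are immediate.

Let $D$ be the number of the $N$ outcomes that are at most $c$, and let $D'$ be the number of such outcomes among unselected test units. By \eqref{eq:condfdr}, $\e\{V(\mS')/m\mid z\}\le a$. Hence $\e(D'/m\mid z)\ge(D/N-a)_+$. Since $\e D'/m=aL(\mS')$,
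\[
L(\mS')\ge\e(D-aN)_+/(aN).
\]
The centered binomial variable $D-aN$ has variance $s^2=Na(1-a)\ge aN/2\ge1$ and fourth moment at most $3s^4+s^2\le4s^4$. H\"older's inequality gives $\e|D-aN|\ge s/2$, so $\e(D-aN)_+\ge s/4$. The first bound follows because $4\sqrt2<6$.

For the second, put $k=\log(an)>2$ and $\epsilon=(ank)^{-1/2}$, so that $k\epsilon\le1$. Consider the i.i.d.\ law $\Pr_\epsilon$ that raises $\Pr(Y\le c)$ to $a(1+\epsilon)$. It leaves unchanged the law of $\bX$, its independence from $Y$, and the conditional laws of $Y$ on either side of $c$. Under this law the FDR is $a(1+\epsilon)\Pr_\epsilon(\mS'\ne\varnothing)$. Validity thus forces $\Pr_\epsilon(\mS'=\varnothing)\ge\epsilon/2$.

The likelihood ratio of the observed data is $\Lambda=\prod_{i=1}^n(1+T_i)$. Under the original law the $T_i$ are i.i.d.\ and centered, with $|T_i|\le\epsilon$ and $\e T_i^2\le2a\epsilon^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
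\[
\e\Lambda^k\le(\e e^{kT_1})^n\le\exp(2ank^2\epsilon^2)=e^{2k}.
\]
Let $\beta=\Pr(\mS'=\varnothing)\le L(\mS')$. H\"older's inequality gives $\epsilon/2\le e^2\beta^{1-1/k}$. Using $\epsilon\ge e^{-k}$ and $k>2$, we conclude that
\[
\beta\ge\{\epsilon/(2e^2)\}^{k/(k-1)}\ge\epsilon/(4e^6).
\]
\qed

\subsection*{S6. Proof of Theorem~\ref{thm:shift}}

The number $n'$ of retained units is binomial with parameters $n$ and $1/M$. Given the retained indices, the retained units and the test units are i.i.d.\ from the test distribution. Theorems~\ref{thm:valid}, \ref{thm:opt} and~\ref{thm:mis} therefore apply conditionally when $n'\ge1$.

In the power bounds, replace $1/n'$ by the upper bound $2/(n'+1)$ and $\log(5n'/a)$ by $\delta_n$. The resulting bounds also hold for $n'=0$, since $\Pi^*\le1$. Jensen's inequality and $\e\{1/(n'+1)\}\le M/(n+1)$ complete the proof. \qed

\end{document}
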